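# Time–Space Tradeoffs for Max Hamming Satisfiability with Black-Box (max,+) Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the use of an external solver can be pushed for maximum Hamming distance problems. In our model the solver is a black box that evaluates one assignment per call. Its answers are combined by a fixed sequence of max and + operations, with at most two answers in any sum. For $n$ Boolean variables we determine the optimal exponent of the number of calls for every space exponent. With polynomially many registers the optimal base is $5/2$, and base $2$ requires $2^{n-o(n)}$ registers. We also give XSAT formulae for which the optimal base in this model, with polynomially many registers and a black-box side condition on the models, is $3\cdot2^{-5/6}=1.6836\ldots$ No complexity assumption is used.

## 1 Introduction

A max Hamming problem asks for two solutions that differ in as many variables as possible. The study of these problems began with Crescenzi and Rossi [7]. Angelsmark and Thapper [2] solved MAX HAMMING SAT in polynomial space and $O^*(4^n)$ time by calling a solver once for each set of variables on which the solutions might differ. (The notation $O^*$ hides polynomial factors.) Austrin *et al.* [3] reached $O^*(2^n)$ time at the price of $O^*(2^n)$ space. Both bounds need only the ability to test single assignments.

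Dahllöf [8] gave two algorithms for MAX HAMMING XSAT. The first, $P$, uses an external solver, discards some calls by inspecting the clauses, and runs in $O(2^n)$ time. The second, $Q$, branches on the formula and runs in $O(1.8348^n)$ time. Branching has since given $O(1.4983^n)$ [11], and $O(1.3298^n)$ for clauses of length at most three [10]. Recently Chen, Jiang and Zhu [5] reported a subexponential algorithm for counting XSAT models. Two copies of the formula and a counter reduce MAX HAMMING XSAT to XSAT on $O(n)$ variables, so exponential lower bounds should now be sought for particular methods.

Dahllöf's paper ends by proposing $P$ as a template. One should find out which solver calls are superfluous, and MAX HAMMING SAT might then be solvable in less than $4^n$ time. We determine how many calls can be saved in a black-box version of this template. An algorithm is a fixed sequence of instructions on $S$ registers. It may take maxima and sums, and it makes $T$ calls, each of which evaluates one assignment. No sum may involve more than two answers. This last restriction is automatic if the algorithm also works when assignments carry scores. For such programs we prove the following.

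- With $2^{\sigma n}$ registers, the optimal exponent of $T$ is an explicit number $\beta(\sigma)$ (Theorems 4 and 10). Some rounded values are:

| registers | poly$(n)$ | $1.052^n$ | $1.178^n$ | $1.365^n$ | $1.565^n$ |
|---|---|---|---|---|---|
| calls | $2.5^n$ | $2.410^n$ | $2.257^n$ | $2.123^n$ | $2.048^n$ |

- The upper bounds are attained by deterministic algorithms. In particular, for every $\eta>0$, MAX HAMMING SAT is solvable in polynomial space and $O^*((5/2+\eta)^n)$ time.
- Suppose that the program may depend arbitrarily on an XSAT formula, and that the black box imposes a side condition on its models. Tests on the clauses, such as the one in $P$, are then free. There are formulae for which the optimal base with polynomially many registers is still $1.6836\ldots$ (Theorem 11).

The lower bounds hold only in this model. They do not apply to $Q$, to a solver that inspects the clauses it is given, or to algorithms that subtract answers or branch on them.

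The closest earlier results that we know concern rectangle covers of the disjointness matrix, studied by Chistikov *et al.* [6] and settled by Alman and Li [1]. We borrow from that work the use of random symmetric copies of a rectangle, and of weights on pairs for lower bounds. Several other ingredients are also standard:

- Jerrum and Snir [12] split derivations in semiring computations.
- Pătraşcu and Demaine [13] divide time dyadically.
- Dantsin *et al.* [9] build covers by Hamming balls block by block.
- Our tables are computed in the manner of Yates [14], and our potentials are those of Kantorovich duality.

The main new step is Lemma 8, which bounds the weight of the pairs that $S$ potentials can certify together. As in Bonami's work [4], we lift a two-point inequality by induction. The difficulty is that a potential can behave differently on the two halves of the cube.

Section 2 defines the model, Section 3 proves the bounds, and Section 4 lists what remains open.

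## 2 Preliminaries

An *assignment* is an element of $\{0,1\}^n$, where $n\ge1$, and $d(x,y)$ is the Hamming distance. An *x-model* of a formula is an assignment that makes exactly one literal of each clause true. We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Euclidean norm or the corresponding operator norm.

Let $\Omega$ be a set of assignments. A *score* is a function $s:\Omega\to\mathbb R\cup\{-\infty\}$, and we want to compute
$$D(s)=\max_{x,y\in\Omega}\big(s(x)+s(y)+d(x,y)\big).$$
If $s$ is $0$ on the solutions of an instance and $-\infty$ elsewhere, then $D(s)$ is the maximum Hamming distance between two solutions.

A *program* is a finite sequence of instructions on registers $R_1,\dots,R_S$, which are first set to $-\infty$. The instructions have the forms
$$R_i:=s(x),\qquad R_i:=c,\qquad R_i:=\max(R_j,R_k),\qquad R_i:=R_j+R_k,$$
where $x\in\Omega$ and $c\in\mathbb R\cup\{-\infty\}$. An instruction of the first kind is a *call*. The *result* is the final content of $R_1$. A program may depend on $\Omega$ in any way, but not on $s$. Our lower bounds count only calls.

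A *derivation* of an instruction is a tree obtained by tracing its operands backwards, following one operand at each max and both at each sum. Its leaves must be calls or finite constants. The sum of the constant leaves is the *constant* of the derivation. Since + distributes over max, the value of an instruction is the maximum, over its derivations, of the sum of the leaves.

A program is *valid* for $\Omega$ if at least one of the following holds.

**(a)** It returns $D(s)$ for all $s$ with values in $\{0,-\infty\}$, and no derivation of the result has more than two call leaves.

**(b)** It returns $D(s)$ for all $s$ with non-negative integer values.

For example, $P$ without its clause test and with exhaustive search as its solver maximizes $s(x)+s(x\oplus X)+|X|$ over all assignments $x$ and variable sets $X$. This is a valid program with $O(1)$ registers and $2\cdot4^n$ calls.

A *potential* is a real function $f$ with $|f(x)-f(y)|\le d(x,y)$ for all $x,y$. The ordered pair $(x,y)$ is *tight* for $f$ if $f(y)-f(x)=d(x,y)$. A *cell* $(A,B,\Phi)$ consists of two sets of points and a list of potentials. It *covers* the pairs of $A\times B$ that are tight for some member of $\Phi$. Its *size* is $\max(|A|,|B|,|\Phi|)$.

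Let $H$ be the binary entropy function. We use the standard fact that $\binom bj$ is within a factor poly$(b)$ of $2^{bH(p)}$ whenever $|j-pb|\le2$. Fix $0\le\sigma<1$. For $0\le\delta\le1$, let $\varepsilon$ be the largest number in $[0,\frac12]$ with $\delta H(\varepsilon)\le\sigma$, and put
$$\alpha=\delta\varepsilon+\frac{1-\delta}2,\qquad g(\delta)=\delta\big(1-H(\varepsilon)\big)+H(\alpha),\qquad \beta(\sigma)=\max_{0\le\delta\le1}g(\delta).\tag{1}$$
Concavity of $H$ gives
$$H(\alpha)\ge\delta H(\varepsilon)+1-\delta,\tag{2}$$
with strict inequality exactly when $\sigma<\delta<1$. Hence $g>1$ on that interval and $g=1$ elsewhere, and in particular $\beta(\sigma)>1$. For $\sigma=0$ we have $g(\delta)=\delta+H(\frac{1-\delta}2)$. This is largest at $\delta=3/5$, so $\beta(0)=\log(5/2)$.

## 3 Tight Bounds for Black-Box Programs

We first give an algorithm $R$ that attains the exponent $\beta(\sigma)$, and then show that no valid program does better. In these two parts $\Omega=\{0,1\}^n$. The last part treats XSAT.

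### 3.1 Using Opposite Spheres

Divide the variables into $k$ blocks of a constant length $b$, the last one possibly shorter. For each block, fix a family of cells that covers all ordered pairs of assignments to that block. These families have constant size and are built into the algorithm.

A choice of one cell $(A_i,B_i,\Phi_i)$ per block defines two tables indexed by $f=(f_1,\dots,f_k)\in\Phi_1\times\dots\times\Phi_k$:
$$U[f]=\max_{x\in A_1\times\dots\times A_k}\Big(s(x)-\sum_if_i(x_i)\Big),\qquad V[f]=\max_{y\in B_1\times\dots\times B_k}\Big(s(y)+\sum_if_i(y_i)\Big).$$

```
1  algorithm R(s)
2  ans := −∞
3  for every choice of one cell per block do
4      compute the tables U and V
5      for every index f do ans := max(ans, U[f] + V[f])
6  return ans
```

The table $U$ is returned by $Table(1,\text{empty string})$ below. For $V$, replace $A_i$ by $B_i$ and the constant $-f_i(a)$ by $+f_i(a)$.

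```
1  algorithm Table(i, w)
2  if i = k+1 then return the table whose only entry is s(w)
3  W := a table indexed by Φ_i × ... × Φ_k, with all entries −∞
4  for every a in A_i do
5      W' := Table(i+1, wa)
6      for every (f_i, ..., f_k) do
7          W[f_i,...,f_k] := max(W[f_i,...,f_k], W'[f_(i+1),...,f_k] − f_i(a))
8  return W
```

**Theorem 1.** *$R$ returns $D(s)$ for every score $s$. For each $n$ it is a valid program.*

**Proof.** The function $x\mapsto\sum_if_i(x_i)$ is a potential, so $U[f]+V[f]\le D(s)$ always. Let $(x,y)$ attain $D(s)$. In each block, choose a cell that covers $(x_i,y_i)$ and a potential of that cell for which the pair is tight. For this choice $U[f]+V[f]\ge D(s)$. Finally, the sequence of operations does not depend on $s$, and each operation is of an allowed kind. ∎

To bound the running time we need small families of cells. By symmetry, one good cell for each distance is enough.

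**Lemma 2.** *Consider strings of length $b$ over two or three symbols. If a cell covers a fraction $p>0$ of the ordered pairs at distance $\ell$, then some $\lceil3b/p\rceil$ isometric copies of it cover them all.*

**Proof.** Permutations of the positions, and of the symbols in each position, act transitively on these pairs. Thus $\lceil3b/p\rceil$ independent random copies miss a given pair with probability at most $e^{-3b}$. There are at most $9^b<e^{3b}$ pairs. ∎

**Lemma 3.** *The ordered pairs of $\{0,1\}^b$ can be covered by cells of total size at most $2^{\beta(\sigma)b}\,\mathrm{poly}(b)$, each with at most $3b\,2^{\sigma b}$ potentials. If $\sigma=0$, one potential per cell suffices.*

**Proof.** The pairs $(x,x)$ are covered by $2^b$ cells of size one. Fix a distance $\ell\ge1$, put $\delta=\ell/b$, and take $\varepsilon$ and $\alpha$ from (1). Let $j=\lfloor\varepsilon\ell\rfloor$ and $c=\lfloor(b-\ell)/2\rfloor$.

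Call $(x,y)$ *typical* if $(x_i,y_i)$ is $(1,0)$ in $j$ positions, $(0,1)$ in $\ell-j$ positions, $(1,1)$ in $c$ positions, and $(0,0)$ elsewhere. Among the pairs at distance $\ell$, the typical ones form a fraction
$$2^{-b}\binom\ell j\binom{b-\ell}c\ \ge\ 2^{-\ell(1-H(\varepsilon))}/\mathrm{poly}(b).$$
They lie in $A\times B$, where $A$ consists of the strings of weight $j+c$ and $B$ of the strings of weight $\ell-j+c$. Both sets have at most $2^{bH(\alpha)}\mathrm{poly}(b)$ elements.

A pair is tight for the potential $d(\cdot,z)$ if $z$ agrees with $x$ wherever $x$ and $y$ differ. Let the bits of $z$ be independent, each equal to $1$ with probability $j/\ell$. A typical pair is then tight with probability $2^{-\ell H(j/\ell)}\ge2^{-\ell H(\varepsilon)}$. By a union bound over at most $4^b$ pairs, some list of $\lceil2b\,2^{\ell H(\varepsilon)}\rceil\le3b\,2^{\sigma b}$ potentials serves all typical pairs. If $\sigma=0$, then $j=0$, and $z=0\cdots0$ serves them all.

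By (2) we have $\ell H(\varepsilon)\le bH(\alpha)$, so this cell has size at most $2^{bH(\alpha)}\mathrm{poly}(b)$. Lemma 2 now covers all pairs at distance $\ell$ with total size at most $2^{bg(\delta)}\mathrm{poly}(b)$. It remains to sum over $\ell$. ∎

**Theorem 4.** *Let $0\le\sigma<1$ and $\eta>0$. For a suitable $b$, algorithm $R$ uses $O(2^{(\beta(\sigma)+\eta)n})$ operations and $O(2^{(\sigma+\eta)n})$ registers. For $\sigma=0$ it uses $O(n)$ registers.*

**Proof.** Use the cells of Lemma 3. If the chosen cells have sizes $w_1,\dots,w_k$, then the number of executions of Line 7 of $Table$ at depth $i$ is
$$\prod_{j\le i}|A_j|\prod_{j\ge i}|\Phi_j|\le2^b\,w_1\cdots w_k.$$
The same bound holds for $V$, and these updates dominate the other work. Summing over all depths and all choices of cells gives $O(n)\cdot(2^{\beta(\sigma)b}\mathrm{poly}(b))^{n/b}$ operations.

At any time $O(k)$ tables are stored. Each has $O((3b\,2^{\sigma b})^{n/b})$ entries, and only one entry if $\sigma=0$. Now choose $b$ large enough. ∎

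For MAX HAMMING SAT, a call takes polynomial time and every finite register value has $O(\log n)$ bits. Taking $\sigma=0$ gives polynomial space and time $O^*((5/2+\eta)^n)$ for every $\eta>0$.

### 3.2 Using Registers as Potentials

We now show that every valid program gives rise to a cover by cells, with one potential per register. We begin with its derivations.

**Lemma 5.** *Let a program be valid for a set $\Omega\subseteq\{0,1\}^n$.*

1. *If a derivation of the result has exactly two call leaves, $s(x)$ and $s(y)$, then its constant is at most $d(x,y)$.*
2. *For all $x\ne y$ there is such a derivation with constant exactly $d(x,y)$.*

**Proof.** In case (a), give $x$ and $y$ the score $0$ and all other points the score $-\infty$. The result is $d(x,y)$, which proves the first claim. If $x\neq y$, a derivation attaining this result must call both points. Otherwise the result would remain positive when only one of them had a finite score. By (a), it calls each of them once.

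In case (b), no derivation has three or more call leaves, since it would exceed $D(s)$ when all scores are equal and large. Give $x$ and $y$ a large integer score $K$ and all other points the score $0$. The result is $2K+d(x,y)$, which proves the first claim. For large $K$, a derivation attaining it has two calls in $\{x,y\}$ and constant $d(x,y)$. If $x\ne y$, the first claim shows that these calls are to different points. ∎

**Lemma 6.** *Suppose that a valid program for $\Omega$ has $S$ registers and $T$ calls. Then there are cells $(A,B,\Phi)$ with $|\Phi|=S$ and*
$$\sum(|A|+|B|)\le T\lceil\log T\rceil$$
*that cover, for all $x\ne y$, at least one of $(x,y)$ and $(y,x)$.*

**Proof.** We attach a potential to every instruction $G$. Let $a_G(x)$ be the largest constant of a derivation of $G$ whose only call leaf is $s(x)$, and put
$$f_G(z)=\min_x\big(d(x,z)-a_G(x)\big).$$
The minimum is over those $x$ for which such a derivation exists. If there are none, put $f_G=0$. A minimum of potentials is a potential.

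Number the calls $1,\dots,T$, and consider the dyadic intervals of lengths $2,4,\dots,2^{\lceil\log T\rceil}$. Each interval with calls in both halves gives a cell. The sets $A$ and $B$ consist of the points called in the first and the second half. The list $\Phi$ contains $f_G$ for the instructions $G$ whose values are in the $S$ registers just after the last call of the first half. Each call lies in one interval of each length, which gives the bound on the sum.

Let $x\ne y$, and take a derivation from Lemma 5(2), say with $x$ called before $y$. In the smallest dyadic interval containing both calls, they lie in different halves. Let $\mu$ be the moment just after the last call of the first half.

The path from the leaf $s(x)$ to the root passes from an instruction $G$ executed before $\mu$ to one executed after $\mu$. So the value of $G$ is in a register at time $\mu$. The only call leaf of the subtree at $G$ is $s(x)$. Let $c_1$ be the constant of this subtree, and let $c_2=d(x,y)-c_1$ be the sum of the remaining constants.

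We have $f_G(x)\le-a_G(x)\le-c_1$. We may also replace the subtree by any derivation of $G$ with a single call leaf $s(x')$. Lemma 5(1) then gives $a_G(x')+c_2\le d(x',y)$, so $f_G(y)\ge c_2$. Hence $f_G(y)-f_G(x)\ge d(x,y)$, and the cell covers $(x,y)$. ∎

It remains to bound how much one cell can cover. For $q>1$, let $\theta=\theta_q$ be the unique positive solution of
$$2\cosh(q\theta)=2^q.\tag{3}$$
Note that $2^{1-1/q}\le e^\theta\le2$. We first need an inequality for a single variable.

**Lemma 7.** *There is a $t\ge3/2$ such that $C=(1+t)/\cosh\theta$ satisfies $C\ge2$ and, for all non-negative $u=(u_0,u_1)$ and $v=(v_0,v_1)$,*
$$u_0v_0+u_1v_1+t\big((u_0v_1)^q+(u_1v_0)^q\big)^{1/q}\le C\,\|u\|\,\|v\|.\tag{4}$$

**Proof.** Put $\delta=\tanh\theta/\tanh(q\theta)\in(0,1)$ and $t=\delta/(1-\delta)$.

*The sizes of $t$ and $C$.* Write $\tanh\theta=1-2\alpha$ and $\tanh(q\theta)=1-2\varepsilon$, so that $0<\varepsilon<1/2$. By (3), $1-\varepsilon=(e^\theta/2)^q\le e^\theta/2$. Therefore
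$$\alpha=\frac1{1+e^{2\theta}}\le\frac1{1+4(1-\varepsilon)^2}\le\frac{1+3\varepsilon}5.$$
The last step uses $(1+3\varepsilon)(1+4(1-\varepsilon)^2)=5+\varepsilon(1-2\varepsilon)(7-6\varepsilon)$. Thus $\delta=(1-2\alpha)/(1-2\varepsilon)\ge3/5$ and $t\ge3/2$. Since $\cosh\theta\le5/4$, we get $C\ge2$.

*A tangent bound.* Let $L(r)=(2\cosh qr)^{1/q}$ for $r\ge0$. We claim that $L$ is a concave function of $\cosh r$. Its derivative with respect to $\cosh r$ is $L(r)\tanh(qr)/\sinh r$. The logarithmic derivative of this expression in $r$ is
$$\tanh qr+\frac q{\sinh qr\cosh qr}-\coth r=\frac{q-1}{\sinh qr\cosh qr}-\frac{\sinh((q-1)r)}{\sinh r\sinh qr}.$$
This is at most zero, because
$$(q-1)\sinh r\le(q-1)r\cosh r\le\sinh((q-1)r)\cosh qr.$$
The claim follows. As $L(\theta)=2$, the tangent at $r=\theta$ gives $L(r)\le2+\frac2\delta\big(\frac{\cosh r}{\cosh\theta}-1\big)$. Using $t/\delta=1+t$, we obtain
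$$1+\tfrac t2L(r)\le C\cosh r.\tag{5}$$

*The inequality.* Assume $\|u\|=\|v\|=1$, and put $p=u_0v_1$ and $p'=u_1v_0$. Then $p+p'\le1$ by Cauchy–Schwarz, and
$$(u_0v_0+u_1v_1)^2+(p-p')^2=1.$$
By symmetry and continuity we may assume that $p-p'=\tanh r$ for some $r\ge0$. It follows that $p\le e^r/(2\cosh r)$ and $p'\le e^{-r}/(2\cosh r)$. The left side of (4) is therefore at most $(1+\frac t2L(r))/\cosh r$, and (5) applies. ∎

**Lemma 8.** *Let $t$ and $C$ be as in Lemma 7, and let $\nu=1-1/q$. Given a list of $S$ potentials on $\{0,1\}^n$, let $N(x,y)$ be the number of them for which $(x,y)$ is tight. Then all non-negative functions $u,v$ on $\{0,1\}^n$ satisfy*
$$\sum_{x,y}t^{d(x,y)}N(x,y)^\nu\,u(x)v(y)\le S^\nu C^n\,\|u\|\,\|v\|.$$

**Proof.** We use induction, starting from the trivial case $n=0$. For $x,y\in\{0,1\}^{n-1}$ and $i,j\in\{0,1\}$, write $N_{ij}=N(xi,yj)$, $u_i=u(xi)$ and $v_j=v(yj)$. Put
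$$\bar u(x)=\sqrt{u_0^2+u_1^2},\qquad\bar v(y)=\sqrt{v_0^2+v_1^2}.$$

Suppose that $(x0,y1)$ is tight for $f$. Then $f$ increases by one at every step of every shortest path from $x0$ to $y1$. One such path passes through $y0$, and one passes through $x1$. So both $(x0,y0)$ and $(x1,y1)$ are tight, and $f(x1)=f(x0)+1$. If $(x1,y0)$ is tight, the same two pairs are tight, but now $f(x1)=f(x0)-1$. The two cases exclude each other, and hence
$$N_{01}+N_{10}\le\min(N_{00},N_{11}).\tag{6}$$

Let $m$ be the smaller and $M$ the larger of $N_{00}^\nu$ and $N_{11}^\nu$. Hölder's inequality and (6) give
$$N_{01}^\nu u_0v_1+N_{10}^\nu u_1v_0\le m\big((u_0v_1)^q+(u_1v_0)^q\big)^{1/q}.$$
By (4) and $u_iv_i\le\bar u\bar v$, it follows that
$$N_{00}^\nu u_0v_0+N_{11}^\nu u_1v_1+t\big(N_{01}^\nu u_0v_1+N_{10}^\nu u_1v_0\big)\le\big(Cm+(M-m)\big)\,\bar u\bar v.$$
Since $C\ge2$, the right side is at most $\frac C2(N_{00}^\nu+N_{11}^\nu)\,\bar u\bar v$.

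Multiply by $t^{d(x,y)}$ and sum over $x$ and $y$. The numbers $N_{00}$ and $N_{11}$ count tight pairs for the restrictions of the $S$ potentials to the two halves of the cube, so the induction hypothesis applies to each. As $\|\bar u\|=\|u\|$ and $\|\bar v\|=\|v\|$, the total is at most $\frac C2\cdot2S^\nu C^{n-1}\|u\|\|v\|$. ∎

**Theorem 9.** *If a valid program for $\{0,1\}^n$ has $S$ registers and $T$ calls, then for every $q>1$,*
$$T\lceil\log T\rceil\,S^{1-1/q}\ge\tfrac12(2\cosh\theta_q)^n.$$
*In particular, $T\lceil\log T\rceil S\ge\frac12(5/2)^n$ and $T\lceil\log T\rceil\sqrt S\ge\frac12\,6^{n/2}$.*

**Proof.** Give the pair $(x,y)$ the weight $t^{d(x,y)}$. The cells of Lemma 6 cover a total weight of at least
$$\tfrac12\,2^n\big((1+t)^n-1\big)\ge\tfrac14(2+2t)^n.$$
Apply Lemma 8 to the indicator functions of $A$ and $B$. It shows that one cell covers a weight of at most $S^\nu C^n\sqrt{|A||B|}\le\frac12S^\nu C^n(|A|+|B|)$. Now sum over the cells and use $(2+2t)/C=2\cosh\theta_q$.

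As $q\to\infty$ we have $e^{\theta_q}\to2$, which gives the first special case. For $q=2$, equation (3) gives $(2\cosh\theta_2)^2=6$, which gives the second. ∎

For every $\sigma$, one of these inequalities meets the bound of Theorem 4.

**Theorem 10.** *Let $0\le\sigma<1$ and $\eta\ge0$. If a valid program for $\{0,1\}^n$ has at most $2^{(\sigma+\eta)n}$ registers, then its number $T$ of calls satisfies*
$$T\lceil\log T\rceil\ge\tfrac12\,2^{(\beta(\sigma)-\eta)n}.$$

**Proof.** For $\sigma=0$ this follows from the first special case of Theorem 9. Let $\sigma>0$. By (2), the maximum in (1) is attained in the open interval $(\sigma,1)$. On this interval $g$ is smooth, $0<\varepsilon<1/2$ and $\delta H(\varepsilon)=\sigma$.

Define $r>\theta>0$ by $\tanh r=1-2\varepsilon$ and $\tanh\theta=1-2\alpha=\delta\tanh r$. The entropy in natural units, $h=H\ln2$, satisfies
$$h(\varepsilon)=\ln(2\cosh r)-r\tanh r,\qquad h'(\varepsilon)=2r,$$
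and the same identities hold with $\alpha$ and $\theta$.

Differentiating $\delta h(\varepsilon)=\sigma\ln2$ with respect to $\delta$ gives $\delta\varepsilon'=-h(\varepsilon)/(2r)$. Hence
$$\alpha'=-\tfrac12\tanh r+\delta\varepsilon'=-\frac{\ln(2\cosh r)}{2r},\qquad g'(\delta)\ln2=\ln2-\frac\theta r\ln(2\cosh r).$$
At the maximum $g'=0$. With $q=r/\theta>1$ this is equation (3), so $\theta=\theta_q$. At that point we also have
$$\sigma\ln2=\delta h(\varepsilon)=q\,(\delta\ln2-\theta\tanh\theta).$$
Substituting this and the formula for $h(\alpha)$ into $g=\delta+H(\alpha)-\sigma$ yields
$$\beta(\sigma)=\log(2\cosh\theta_q)-(1-1/q)\,\sigma.$$
Theorem 9 with this $q$ completes the proof. ∎

Since $\beta(\sigma)>1$ for all $\sigma<1$, valid programs with $2^{n+o(n)}$ calls need $2^{n-o(n)}$ registers.

### 3.3 Using the Clauses of an XSAT Formula

We finally let $\Omega$ be the set of x-models of a formula that is known to the program. The black box holds only a side condition or a score. For $n=3m$, let $F_n$ consist of $m$ clauses of length three on disjoint variables. This formula has $3^{n/3}<1.4423^n$ x-models, so that many calls suffice when space is unlimited. Put $\gamma=3\cdot2^{-5/6}=1.6836\ldots$

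**Theorem 11.** *Every valid program for the x-models of $F_n$ with $S$ registers and $T$ calls satisfies $T\lceil\log T\rceil S\ge\frac12\gamma^n$. There is a valid program for this set with $O(1)$ registers and $O^*(\gamma^n)$ calls.*

**Proof.** Identify the x-models with $\{0,1,2\}^m$. The distance between two x-models is twice the distance between their strings. In this proof $d$ denotes the latter, and potentials are halved accordingly.

*The lower bound.* Put $t=7/4$, and let $f$ be a potential. Let $K(x,y)$ be $t^{d(x,y)}$ for tight pairs and $0$ otherwise. Let $K_i(x,y)$ be $1$ if $x=y$, be $t$ if $x$ and $y$ differ only in position $i$ and $f(y)=f(x)+1$, and be $0$ otherwise. Changing the positions of a tight pair one at a time, in order, shows that $K\le K_1\cdots K_m$ entrywise.

The matrix $K_i$ is block diagonal, with one block for each triple of strings that differ only in position $i$. On such a triple the values of $f$ lie in an interval of length one. The block therefore has the form $I+t\,\mathbf 1_X\mathbf 1_Y^{\mathsf T}$, where $X$ and $Y$ are disjoint and possibly empty. Its norm is $(w+\sqrt{w^2+4})/2$, where $w=t\sqrt{|X||Y|}\le7\sqrt2/4$. This norm is at most $2\sqrt2$, so $\|K\|\le(2\sqrt2)^m$.

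With the weights $t^{d(x,y)}$, a cell of Lemma 6 thus covers at most $\frac12S(2\sqrt2)^m(|A|+|B|)$. Together the cells cover at least
$$\tfrac12\,3^m\big((1+2t)^m-1\big)\ge\tfrac14(27/2)^m.$$
The bound follows because $27/(4\sqrt2)=\gamma^3$.

*The upper bound.* Suppose first that $m=2h$, and consider the pairs that agree in exactly $4j$ positions. In the first half of a string call the symbol $0$ *low* and the symbols $1,2$ *high*. In the second half reverse these names. The number of high symbols is a potential.

Let $A$ consist of the strings with exactly $j$ high symbols in each half, and $B$ of those with exactly $j$ low symbols in each half. Then $|A|=|B|=\binom hj^22^h$. The potential is larger on $B$ than on $A$ by $m-4j$. From $x\in A$ we obtain a tight partner in $B$ by keeping its high symbols, keeping $j$ low symbols in each half, and making the others high. This can be done in $\binom{h-j}j^22^{h-2j}$ ways.

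There are $3^m\binom m{4j}2^{m-4j}$ pairs to cover. By Lemma 2, they are covered by cells with one potential each, whose total size is, up to polynomial factors,
$$\frac{3^m\binom m{4j}2^{m-4j}}{\binom{m-2j}{2j}2^{h-2j}}=(3\sqrt2)^m\,\frac{\binom m{2j}}{\binom{4j}{2j}2^{2j}}.$$
The last fraction is at most $\mathrm{poly}(m)\binom m{2j}8^{-2j}\le\mathrm{poly}(m)(9/8)^m$, and $3\sqrt2\cdot9/8=\gamma^3$.

An arbitrary pair is brought into this form by setting aside at most four positions. First remove up to three agreeing positions, so that the number of agreements is divisible by four. If the remaining length is odd, there is a differing position, and we remove one. Trying all choices of these positions, and of the symbols of $x$ and $y$ in them, costs a polynomial factor. Each choice adds a known constant to the distance.

A cell with a single potential is evaluated as in Lines 4 and 5 of $R$, with the potential doubled again. One scan of $A$ and one scan of $B$ suffice, using $O(1)$ registers. ∎

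## 4 Conclusions

For valid black-box (max,+) programs we have found the exact exponent of the number of solver calls at every space exponent. With polynomially many registers, the base $4$ for MAX HAMMING SAT can be lowered to $5/2$ and no further. For XSAT with a black-box side condition, even full knowledge of the clauses cannot bring the worst-case base of such programs below $1.6836$.

The formulae $F_n$ are easy without the side condition, so Theorem 11 measures the cost of keeping part of a problem behind an external solver. We do not know whether they are the worst XSAT formulae in this model. The corresponding tradeoffs for programs that may subtract answers, or choose their calls adaptively, are also left open.

## References

1. J. Alman and B. Li. Kronecker powers, orthogonal vectors, and the asymptotic spectrum. arXiv:2509.14489, 2025.
2. O. Angelsmark and J. Thapper. Algorithms for the maximum Hamming distance problem. CSCLP 2004.
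3. P. Austrin, I. O. Bercea, M. Goswami, N. Limaye and A. Srinivasan. Algorithms for the Diverse-k-SAT problem: the geometry of satisfying assignments. arXiv:2408.03465, 2024.
4. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
5. S. Chen, T. Jiang and Y. Zhu. Subexponential-time exact-one hitting set. arXiv:2611.00994, 2026.
6. D. Chistikov, S. Iván, A. Lubiw and J. Shallit. Fractional coverings, greedy coverings, and rectifier networks. arXiv:1509.07588, 2015.
7. P. Crescenzi and G. Rossi. On the Hamming distance of constraint satisfaction problems. *Theoret. Comput. Sci.* 288, 2002.
8. V. Dahllöf. Algorithms for max Hamming exact satisfiability. arXiv:cs/0509038, 2005.
9. E. Dantsin *et al.* A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. *Theoret. Comput. Sci.* 289, 2002.
10. G. Hoi, S. Jain and F. Stephan. A fast exponential time algorithm for max Hamming distance X3SAT. FSTTCS 2019.
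11. G. Hoi and F. Stephan. Measure and conquer for max Hamming distance XSAT. ISAAC 2019.
12. M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
13. M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006.
14. F. Yates. *The Design and Analysis of Factorial Experiments.* Imperial Bureau of Soil Science, 1937.
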